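# Prudence Can Require Total Recall

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is prudent if it can learn every language that it conjectures. Fulk showed that prudence costs nothing in identification from text when memory is unlimited. We determine the memory bounds under which this remains true of total machines that conjecture only infinite languages. Let a machine keep its current conjecture and $s(n)$ further bits, where $n$ is the largest number seen so far and $s$ is recursive and nondecreasing. Every such machine can be replaced by a prudent one with the same bound if and only if $s(n)\ge n-O(1)$. The same threshold governs set-drivenness and the passage from recursive texts to arbitrary texts.

The obstruction extends far beyond prudence. We give a collection of infinite regular languages that is identified with no memory besides the current conjecture, although a machine needs $n-O(\log^2 n)$ bits to identify any $\Sigma^1_1$ collection containing it. For r.e. indexable collections containing it, this bound also holds for noncomputable learners, and $o(n)$ bits do not suffice for random learners with a fixed success probability above $2/3$.

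## 1. INTRODUCTION

### 1.1 Prestorage and Natural Languages

A linguistic theory commonly takes the form of a stock of possible grammars. On a *prestorage* account of acquisition, the same stock serves twice. It supplies the child's hypotheses, and it delimits the languages that the child can acquire. A learner of this kind is *prudent*: whatever language it entertains along the way is a language it could have learned.

Osherson, Stob, and Weinstein (1982) introduced prudence and asked whether every identifiable collection of languages has a prudent learner. They showed that this amounts to asking whether every identifiable collection lies inside an identifiable collection whose grammars can be effectively listed. Fulk (1990) proved that it does. It would seem, then, that a theorist who confines attention to listed stocks of grammars gives up no learning power.

But Fulk's learner may consult everything it has ever heard. The paper that raised the question ends by proposing a more demanding standard. The natural languages should be exactly those identified by some machine that always responds, conjectures only infinite languages, and retains only its last conjecture and its last few inputs. We refer to this standard as condition (C). Does prestorage remain harmless for learners like these?

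We show that it does not, and we find how much memory is needed to restore it. Allow a learner its current conjecture, free of charge, together with $s(n)$ bits when the largest sentence heard has code $n$. The bound $s$ is recursive and nondecreasing. With $s(n)=n+1$ the learner can keep a complete checklist of the sentences it has heard. Our results are these.

(1) There is a collection of infinite regular languages that meets condition (C) with $s=0$ and has the following property. A machine that identifies any $\Sigma^1_1$ collection containing it must have $s(n)\ge n-O(\log^2 n)$ (Section 3.2). The $\Sigma^1_1$ collections include all those with an r.e., arithmetical, or hyperarithmetical stock of grammars.

(2) For total machines that conjecture only infinite languages, prudence can always be imposed within the bound $s$ if and only if $s(n)\ge n-O(1)$. The same condition determines whether such machines can always be made set-driven, and whether success on recursive texts can always be converted into success on all texts (Section 3.4).

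(3) For r.e. stocks, the bound in (1) holds for noncomputable learners as well. Moreover, no random learner with $s(n)=o(n)$ identifies such a stock with probability $p>2/3$ (Section 3.5).

### 1.2 Prestorage and Models of Memory

The model of learning is that of Gold (1967). Its basic normal forms are due to Blum and Blum (1975) and Fulk (1990). Besides prudence, they yield the equivalence of learning from recursive texts and learning from all texts. Prudence is also harmless for behaviorally correct learning (Jain, Stephan, and Ye, 2009). Set-drivenness is restrictive in general (Schäfer-Richter, 1984; Fulk, 1990), but not for collections of infinite languages (Osherson, Stob, and Weinstein, 1986). The last-mentioned book also connects exact identification with $\Pi^1_1$ definability. When memory is unlimited, Fulk's theorem removes this logical complexity by enlarging the collection. The point of (1) is that under a memory bound it may survive every enlargement.

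Memory limitation goes back to Wexler and Culicover (1980) and is now usually studied as iterative learning. It has been extended by stored examples (Lange and Zeugmann, 1996; Case, Jain, Lange, and Zeugmann, 1999) and by a counter (Case and Moelius, 2008). For more recent developments see Kötzing and Seidel (2020) and Kleinberg, Mehrotra, Saberi, and Velegkas (2026). Several strategies are known to cost an iterative learner nothing. Among them are the avoidance of U-shapes (Case and Moelius, 2008), and caution and decisiveness (Jain, Kötzing, Ma, and Stephan, 2016).

The closest earlier work is that of Kinber and Stephan (1995), who measure long-term memory against the size of the data. They prove that learning within some memory bound coincides with set-driven learning, and they exhibit collections for which a monotonicity requirement increases the memory needed. We hold the bound fixed and ask which normal forms are available within it. To our knowledge, the question about prudence had not been settled even for iterative learners.

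Section 2 fixes the definitions. Section 3 constructs the collection and proves (1)–(3), and Section 4 returns to condition (C).

## 2. PRELIMINARIES

### 2.1 Identification and Strategies

A *language* is a nonempty r.e. subset of the set $N$ of natural numbers, and $W_e$ is the r.e. set with index $e$. A *text* for $L$ is an infinite sequence with range $L$. A finite sequence is *from* $L$ if its range is included in $L$. Concatenation is written by juxtaposition. A finite set occurring in a concatenation stands for its increasing enumeration. The largest entry of $\sigma$ is $\max\sigma$, taken to be $0$ if $\sigma$ is empty, and its length is $\mathrm{lh}(\sigma)$.

A *learning function* is a partial function from finite sequences to $N$. A *machine* is a partial recursive learning function. A learning function $P$ is *blocked* on $\sigma$ if it is undefined on some initial segment of $\sigma$, possibly $\sigma$ itself. It *identifies $L$ on a text* if it is never blocked on that text and its values converge to an index for $L$. It *identifies* $L$ if it does so on every text for $L$. The collection of all languages identified by $P$ is $\mathbf L(P)$. We say that $P$ *identifies* each subcollection of $\mathbf L(P)$, and that it *exactly identifies* $\mathbf L(P)$ itself.

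The following strategies are those of Osherson, Stob, and Weinstein (1982).

**DEFINITION.** A machine $P$ is

- *total* if it is defined on all sequences;
- *nontrivial* if each of its values is an index for an infinite set;
- *prudent* if each of its values is an index for a member of $\mathbf L(P)$;
- *set-driven* if $P(\sigma)$ depends only on $\mathrm{range}(\sigma)$;
- *$k$-memory-limited* if $P(\sigma x)$ depends only on $P(\sigma)$ and the last $k$ entries of $\sigma x$.

A collection meets condition (C) if it is exactly identified by a total, nontrivial, $k$-memory-limited machine for a suitably small $k$. Our examples have $k=1$.

Call $\sigma$ *stable for $P$ on $L$* if $\sigma$ is from $L$ and $P(\sigma\tau)=P(\sigma)$ for every $\tau$ from $L$.

**LEMMA 2.1A** (Blum and Blum, 1975). *Let $P$ be a learning function that identifies $L$, or a machine that identifies $L$ on every recursive text for $L$. Then some sequence is stable for $P$ on $L$, and $W_{P(\sigma)}=L$ for every such sequence $\sigma$.*

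*Proof.* If no sequence is stable, build a text by alternately appending the next member of an enumeration of $L$ and a sequence from $L$ that changes the conjecture. Then $P$ does not converge on this text. If $P$ is a machine, the construction is effective. The last assertion holds because every sequence from $L$ begins a recursive text for $L$. ∎

### 2.2 Memory

Let $P$ be a learning function, and let $\mu$ assign a binary string to each sequence on which $P$ is not blocked. The *state* after $\sigma$ is the pair $(P(\sigma),\mu(\sigma))$, or a special symbol if $P$ is blocked on $\sigma$. We write $\sigma\approx\tau$ when the states after $\sigma$ and $\tau$ are equal.

**DEFINITION.** The function $\mu$ is a *memory* for $P$ if $\sigma\approx\tau$ implies $\sigma x\approx\tau x$ for all $x$. The memory of a machine is required to be partial recursive.

A *bound* is a nondecreasing recursive function $s:N\to N$. We call $P$ *$s$-bounded* if it has a memory such that $\mu(\sigma)$ always has length at most $s(\max\sigma)$.

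The conjecture is not charged against the bound, so our lower bounds apply also to learners that hide data in their grammars. The 1-memory-limited machines are the 0-bounded ones. A $k$-memory-limited machine is $s$-bounded for some $s(n)=O(\log n)$. So is a machine that stores $k$ examples of its own choosing.

The main argument uses only a weak consequence of such bounds.

**DEFINITION.** Let $B$ be an infinite recursive set. A machine $P$, with a given memory, is *forgetful on $B$* if there is a total recursive function $f$ such that, for each $\sigma$, there are subsets $F,F'$ of
$$\{x\in B:\max\sigma<x<f(\sigma)\}$$
satisfying at least one of the following:

(i) $P$ is blocked on $\sigma F$;

(ii) $P(\sigma F)\ne P(\sigma)$;

(iii) $F\ne F'$ and $\sigma F\approx\sigma F'$.

Suppose that $P$ is total. If witnesses to (ii) or (iii) exist for every $\sigma$, a search for them computes a suitable $f$. So a total machine fails to be forgetful on $B$ only if it has *total recall* on $B$, in the following sense. There is a $\sigma$ such that, for all finite $F\subseteq B$ above $\max\sigma$, the conjecture $P(\sigma F)$ is the same, while $\mu(\sigma F)$ determines $F$.

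**LEMMA 2.2A.** *If $|B\cap[0,n]|-s(n)$ is unbounded above, then every $s$-bounded machine is forgetful on $B$.*

*Proof.* Given $\sigma$, find the least $n$ such that $E=B\cap(\max\sigma,n]$ has at least $s(n)+1$ members. Put $f(\sigma)=n+1$. There are at least $2^{s(n)+1}$ subsets of $E$, and fewer binary strings of length at most $s(n)$. Hence (iii) can be satisfied if (i) and (ii) cannot. ∎

The memory may in addition contain a counter for $\mathrm{lh}(\sigma)$. This multiplies the number of possibilities by at most $n+2$, so the lemma holds with $s(n)+\log_2(n+2)$ in place of $s(n)$ in its hypothesis.

The next lemma turns a lapse of memory into an unnoticed omission. It is a form of the argument in Osherson, Stob, and Weinstein (1982, Proposition 3.3C).

**LEMMA 2.2B.** *Suppose that $\alpha\approx\beta$, that $E$ is finite, and that $\alpha F\approx\alpha F'$ for distinct $F,F'\subseteq E$. From $E,F,F'$ one can compute $y\in E$ and sequences $u,u'$ such that*
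$$\mathrm{range}(u)=E,\qquad \mathrm{range}(u')=E\setminus\{y\},\qquad \mathrm{lh}(u)\le 2|E|,\qquad \alpha u\approx\beta u'.$$

*Proof.* Exchanging $F$ and $F'$ if necessary, choose $y\in F\setminus F'$. Since $\alpha F\approx\alpha F'\approx\beta F'$, we may take $u=F\,(E\setminus\{y\})$ and $u'=F'\,(E\setminus\{y\})$. ∎

### 2.3 Definability

The *index set* of a collection $\mathbf H$ is $\{e:W_e\in\mathbf H\}$. We call $\mathbf H$ arithmetical, $\Sigma^0_3$, or $\Sigma^1_1$ according to its index set. It is *r.e. indexable* if $\mathbf H=\{W_e:e\in A\}$ for some r.e. set $A$, and it is then $\Sigma^0_3$. If $A$ is merely $\Sigma^1_1$, for instance hyperarithmetical, then $\mathbf H$ is $\Sigma^1_1$. For any machine $P$, the definition of identification shows that $\mathbf L(P)$ has a $\Pi^1_1$ index set.

We use four standard facts (see Rogers, 1967; Sacks, 1990).

(F1) For every $\Pi^1_1$ set $A$ there are uniformly recursive nonempty trees $T_e$ of finite sequences such that $e\in A$ if and only if $T_e$ has no infinite path. Some $\Pi^1_1$ sets are not $\Sigma^1_1$.

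(F2) If $R$ is arithmetical, then "$R(e,t)$ for all hyperarithmetical $t$" is a $\Sigma^1_1$ property of $e$.

(F3) There is a recursive $h$ such that $\{e:W_{h(e,m)}\text{ is finite for all }m\}$ is not $\Sigma^0_3$.

(F4) The characteristic function of a set recursive in the halting problem is the pointwise limit of a recursive $0$–$1$ valued approximation.

## 3. THE PRICE OF PRUDENCE

Fix an infinite recursive set $B$ with infinite complement, and a recursive bijection $(c,i)\mapsto z_{c,i}$ from $N^2$ onto $N\setminus B$. The numbers $z_{c,i}$ are called *names*.

Our principal example is the set $B_0$ of numbers whose binary numerals do not contain exactly two ones. For this set, let $z_{c,i}$ have the numeral $10^c10^i$. There are at most $\binom{\lfloor\log_2n\rfloor+1}{2}$ names in $[0,n]$.

We first build a machine $M_B$ of the kind required by condition (C). We then show that no forgetful machine identifies a $\Sigma^1_1$ extension of $\mathbf L(M_B)$. A matching positive result and the threshold follow.

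### 3.1 A Memory-Limited Learner

**Columns.** Read each number $c$ as a pair $(g,q)$, and call it a *column*. The first coordinate is an index for a partial recursive function $\varphi_g$, and determines the *blocks*
$$E_{c,k}=B\cap[\varphi_g(k),\varphi_g(k+1)).$$
The column is *proper* if $\varphi_g$ is total and every block is nonempty. In that case the blocks are pairwise disjoint.

The second coordinate is a program that runs without input and may print finite sets, at most one at each step. If it prints a set at step $i$, we say that $i$ is *issued* in column $c$, and we let $Y_{c,i}$ be the intersection of that set with $B$. Whether $i$ is issued, and if so what $Y_{c,i}$ is, can be computed from $c$ and $i$.

Put $Z_{c,i}=\{z_{c,j}:j\le i\}$, and define
$$X_c=B\cup\{z_{c,j}:j\in N\},\qquad L_{c,i}=(B\setminus Y_{c,i})\cup Z_{c,i}\quad\text{for issued }i.$$
Thus $L_{c,i}$ is announced by its highest name and is refuted by any member of $Y_{c,i}$.

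**The machine.** $M_B$ maintains a finite set $D$ of stored inputs, initially empty. Until a name appears, it stores nothing and conjectures $B$. It stores the first name that appears, and this fixes a column $c$. Thereafter we use the following terms.

- The *top* is the largest $j$ with $z_{c,j}\in D$.
- A number $i$ is *live* if it is issued in column $c$ and $Y_{c,i}\cap D=\emptyset$.
- The $k$th block is *visible* if $k\le|D|$, both $\varphi_g(k)$ and $\varphi_g(k+1)$ halt within $|D|$ steps, and $E_{c,k}\subseteq D$.
- The machine is *collecting* if there are fewer visible blocks than there are names in $D$.

When the top is $j$, a new input $x$ is added to $D$ in just two cases:

(R1) $x\in B$ and the machine is collecting;

(R2) $x=z_{c,i}$, where $i>j$ and at least one of $i,j$ is live.

After the update, the machine conjectures $L_{c,j}$ if its top $j$ is live, and $X_c$ otherwise. The index it outputs is a recursive function of $D$, padded so that $D$ can be recovered from it.

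All the tests are decidable, and all the conjectured languages are infinite. So $M_B$ is total, nontrivial, and 1-memory-limited. Put
$$\mathbf L_B=\mathbf L(M_B).$$
This collection meets condition (C), and it contains $B$. Each of its members is a finite variant of $B$ or is one of the $X_c$. For $B=B_0$, all of these are regular sets of binary numerals.

**DEFINITION.** A *cluster* in a proper column $c$ consists of an infinite set $I$ of issued numbers and an infinite set $J\subseteq N$ such that, for each $k\in J$, the block $E_{c,k}$ meets $Y_{c,i}$ for only finitely many $i\in I$.

**LEMMA 3.1A.** *Let $c$ be a proper column.*

(a) *$L_{c,i}\in\mathbf L_B$ for every issued $i$.*

(b) *If $c$ has no cluster, then $X_c\in\mathbf L_B$.*

*Proof.* Run $M_B$ on a text for one of these languages, and let $D_\infty$ be the set of inputs that are ever stored. We make two observations. First, if the machine is collecting at all times from some point on, then $D_\infty$ contains all but finitely many members of $B$, and so includes infinitely many blocks. Second, if $D_\infty$ includes infinitely many blocks, then the number of visible blocks tends to infinity.

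Suppose that only finitely many names are stored. After the last of them is stored, the machine cannot resume collecting once it has stopped, since visible blocks remain visible. By the two observations it does stop. Hence $D$ and the conjecture are eventually constant.

For (a), the text contains only finitely many names. The number $i$ is always live, because $D\subseteq L_{c,i}$. So $z_{c,i}$ is stored when it first appears, and $i$ is the top from then on. The final conjecture is $L_{c,i}$.

For (b), suppose first that only finitely many names are stored, and let $j$ be the final top. Some $z_{c,i}$ with $i>j$ appears after $D$ has reached its final value. It is not stored, so by (R2) the number $j$ is not live. The final conjecture is therefore $X_c$.

It remains to exclude the case in which infinitely many names $z_{c,j_0},z_{c,j_1},\ldots$ are stored, where $j_0<j_1<\cdots$. In this case the set
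$$J=\{k:E_{c,k}\subseteq D_\infty\}$$
is infinite. For otherwise the number of visible blocks would be bounded, and the machine would eventually collect forever, contradicting the first observation.

For each $r$, choose one of $j_r,j_{r+1}$ that is live at the moment when $z_{c,j_{r+1}}$ is stored. Let $I$ be the infinite set of numbers so chosen. If $k\in J$, then $E_{c,k}\subseteq D$ at all but finitely many of these moments. So $E_{c,k}$ is disjoint from $Y_{c,i}$ for all but finitely many $i\in I$. Thus $I$ and $J$ form a cluster, contrary to hypothesis. ∎

### 3.2 Extending the Collection

We come to the main result.

**PROPOSITION 3.2A.** *Let $P$ be a machine that is forgetful on $B$, and suppose that $\mathbf L_B\subseteq\mathbf H\subseteq\mathbf L(P)$. Then every $\Pi^1_1$ set is many-one reducible to the index set of $\mathbf H$. In particular, $\mathbf H$ is not $\Sigma^1_1$.*

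Informally, we keep pairs of presentations that $P$ cannot tell apart. One is complete, and the other has gaps. From time to time we issue a language having just those gaps. Since $P$ must learn that language, it must eventually conjecture it on the complete presentation too. A tree controls how long this deception can be repeated. If the tree has a path, $P$ is deceived forever. If it has none, $M_B$ succeeds.

*Proof.* Let $f$ witness that $P$ is forgetful. Put $b_0=0$. Let $b_{k+1}$ be the least number such that $E_k=B\cap[b_k,b_{k+1})$ is nonempty and
$$b_{k+1}\ge f(\sigma)\quad\text{whenever all entries of }\sigma\text{ are below }b_k\text{ and }\mathrm{lh}(\sigma)\le3b_k.\tag{1}$$
Let $g$ be an index for the recursive function $k\mapsto b_k$.

Let $A$ be $\Pi^1_1$, with trees $T_e$ as in (F1), and fix $e$. Call a strictly increasing sequence $(k_1,\ldots,k_n)$ *admissible* if some $(t_1,\ldots,t_n)\in T_e$ has $t_j\le k_j$ for all $j$. The admissible sequences form a tree, recursive uniformly in $e$. If it has an infinite path, then the members of $T_e$ that are pointwise below this path form an infinite, finitely branching tree. By König's lemma, $T_e$ then has an infinite path too.

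We describe a program $q=q(e)$, and thereby a proper column $c=c(e)=(g,q)$ with blocks $E_k$. By the recursion theorem with parameters, the program may use its own index, and $c(e)$ is a recursive function of $e$. In particular, after printing a set, the program can find the step at which it did so by simulating itself.

*The construction.* The program creates *nodes*, which are admissible sequences. Each node $v$ carries two finite sequences $\alpha_v$ and $\beta_v$, which grow as the construction proceeds.

To *create $w$ from a pair $(\alpha,\beta)$*, print the set
$$Y_w=\mathrm{range}(\alpha)\setminus\mathrm{range}(\beta).$$
Let $i(w)$ be the step at which this happens, and set
$$\alpha_w=\alpha Z_{c,i(w)},\qquad\beta_w=\beta Z_{c,i(w)}.$$
We write $L_w$ for $L_{c,i(w)}$. Nothing else is ever printed.

To begin, create the empty node from a pair of empty sequences. Then carry out stages $k=0,1,2,\ldots$, each in two parts.

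In the first part of stage $k$, take each node $v$ that existed when the stage began. If $vk$ is admissible, create $vk$ from the current pair $(\alpha_v,\beta_v)$.

In the second part, take each node $v$ now in existence, and compute the states after $\alpha_vF$ for all $F\subseteq E_k$. (Were $P$ blocked on one of these sequences, the program would run forever here.) There are two cases.

- If $\alpha_vF\approx\alpha_vF'$ for some distinct $F,F'\subseteq E_k$, apply Lemma 2.2B. Append $u$ to $\alpha_v$ and $u'$ to $\beta_v$. We say that $v$ *slips* at stage $k$.
- Otherwise choose $F\subseteq E_k$ with $P(\alpha_vF)\ne P(\alpha_v)$ if there is one, and let $F=\emptyset$ if not. Append $FE_k$ to both $\alpha_v$ and $\beta_v$.

This completes the construction. Since $i(w)$ increases with the order of creation, induction gives the following facts about each node $v$ at the end of the first part of stage $k$.

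(I1) $\alpha_v\approx\beta_v$.

(I2) $\mathrm{range}(\alpha_v)=(B\cap[0,b_k))\cup Z_{c,i(v)}$.

(I3) $\mathrm{range}(\beta_v)$ results from $\mathrm{range}(\alpha_v)$ by removing $Y_v$, and also one member of $E_m$ for each stage $m<k$ at which $v$ slipped.

Moreover, $Y_v$ is included in the blocks that were treated before $v$ was created.

Let $\gamma_v$ consist of the value of $\beta_v$ at the creation of $v$, followed by everything appended to $\alpha_v$ since then. Then
$$\gamma_v\approx\alpha_v,\qquad\mathrm{range}(\gamma_v)=\mathrm{range}(\alpha_v)\setminus Y_v\subseteq L_v.\tag{2}$$
Indeed, the states along $\gamma_v$ and $\alpha_v$ agree at every position of their common final part.

*Claim 1. Every stage is completed.*

By Lemma 3.1A(a), $L_v\in\mathbf L_B\subseteq\mathbf L(P)$ for each node $v$ that has been created, whatever the program does later. In the second part of stage $k$, each $\gamma_vF$ with $F\subseteq E_k$ is a sequence from $L_v$. So $P$ is not blocked on it. By (2), $P$ is not blocked on $\alpha_vF$ either. This proves the claim.

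It follows that every admissible sequence becomes a node. By (I2) and (2), the successive values of $\gamma_v$ make up a text for $L_v$. Since $P$ identifies $L_v$, we obtain:
$$\text{the conjectures of }P\text{ along }\alpha_v\text{ converge to an index for }L_v.\tag{3}$$

*Claim 2. Each node slips at all but finitely many stages.*

Fix $v$, and consider $\alpha_v$ at the start of a sufficiently late stage $k$. By (I2), its largest entry is $\max E_{k-1}$. Its length exceeds its initial length by at most $2b_k$, and so is at most $3b_k$. By (1),
$$\{x\in B:\max\alpha_v<x<f(\alpha_v)\}\subseteq E_k.$$
Apply the definition of forgetfulness to $\alpha_v$. Alternative (i) is excluded by the proof of Claim 1. If $v$ does not slip at stage $k$, then (iii) is excluded too. So (ii) holds, and the segment appended at stage $k$ makes $P$ change its conjecture. By (3), this happens at only finitely many stages.

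*Claim 3. If $e\in A$, then $X_c\in\mathbf L_B$.*

By Lemma 3.1A(b), it suffices to show that $c$ has no cluster. Suppose that $I,J$ is one. Consider the tree of all initial segments of nodes $w$ with $i(w)\in I$. This tree is infinite. It has no infinite path, since $T_e$ has none. So by König's lemma it contains a node $v$ with infinitely many immediate successors $vm$.

By Claim 2, $v$ slips at some stage $k\in J$. By (I3), if $m>k$ and the node $w$ extends $vm$, then $Y_w\supseteq Y_{vm}$, and $Y_{vm}$ meets $E_k$. Thus $E_k$ meets $Y_{c,i}$ for infinitely many $i\in I$. This contradicts the definition of a cluster.

*Claim 4. If $e\notin A$, then $X_c\notin\mathbf L(P)$.*

Let $t_1,t_2,\ldots$ be a path through $T_e$, and let $v_0$ be the empty node. Suppose that $v_n$ has been chosen. By (3), there is a $k_{n+1}\ge t_{n+1}$, greater than every entry of $v_n$, with the following property: the value $\delta_n$ of $\alpha_{v_n}$ at the start of stage $k_{n+1}$ satisfies $W_{P(\delta_n)}=L_{v_n}$. Let $v_{n+1}=v_nk_{n+1}$, which is admissible.

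By the way nodes are created, $\delta_n$ is an initial segment of $\delta_{n+1}$. Both $k_n$ and $i(v_n)$ tend to infinity, so by (I2) the $\delta_n$ make up a text for $X_c$. No $L_{v_n}$ equals $X_c$. Hence $P$ is wrong infinitely often on this text, which proves the claim.

By Claims 3 and 4, $e\in A$ if and only if $X_{c(e)}\in\mathbf H$. An index for $X_{c(e)}$ can be computed from $e$, and this is the required reduction. ∎

The level $\Pi^1_1$ cannot be raised, since $M_B$ is itself forgetful and $\mathbf L_B$ has a $\Pi^1_1$ index set.

**Normal forms.** A forgetful learner of $\mathbf L_B$ can follow no strategy that would give its languages a simple definition.

**COROLLARY 3.2B.** *Let $P$ be a machine that is forgetful on $B$.*

(a) *If $P$ identifies $\mathbf L_B$, then $P$ is neither prudent nor set-driven.*

(b) *$P$ does not identify the collection of languages that $M_B$ identifies on all of their recursive texts. The same is true with "hyperarithmetical" in place of "recursive."*

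*Proof.* If $P$ is prudent, then $\mathbf L(P)$ is indexed by the r.e. set of values of $P$.

If $P$ is set-driven, then it identifies a language $L$ exactly when it is defined on all sequences from $L$ and has a stable sequence $\sigma$ on $L$ with $W_{P(\sigma)}=L$. Necessity follows from Lemma 2.1A. For sufficiency, every long enough initial segment $\tau$ of a text for $L$ has the same range as $\sigma\tau$.

In both cases $\mathbf L(P)$ is arithmetical, so (a) follows from Proposition 3.2A. The two collections in (b) include $\mathbf L_B$. The first is arithmetical, and the second is $\Sigma^1_1$ by (F2). So the proposition applies to them as well. ∎

**COROLLARY 3.2C.** *The collection $\mathbf L_{B_0}$ consists of infinite regular languages and is exactly identified by a total, nontrivial, 1-memory-limited machine. Let a machine $P$ identify a $\Sigma^1_1$ collection that includes $\mathbf L_{B_0}$.*

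(a) *If $P$ is $s$-bounded, then $s(n)\ge n-O(\log^2n)$.*

(b) *If $P$ is total, then it has total recall on $B_0$, whichever recursive memory it is given.*

*Proof.* By Proposition 3.2A, $P$ is not forgetful on $B_0$. Now apply Lemma 2.2A and the remark preceding it. ∎

In particular, prudence restricts identification by $k$-memory-limited machines, for every $k\ge1$. Neither a counter nor any fixed number of stored examples repairs the loss.

### 3.3 Learning with a Complete Checklist

We next show that a record of which sentences have appeared is always enough. Fulk's method converts unsuitable conjectures into $N$ or into finite initial segments of $N$. A nontrivial machine may not use the latter. We adapt his method by attaching to the initial segments an infinite set, which nontriviality itself allows us to construct.

**PROPOSITION 3.3A.** *Suppose that a nontrivial machine $M$ identifies every member of $\mathbf L$ on all of its recursive texts, and let $d\in N$. Then $\mathbf L$ is identified by a machine that is total, nontrivial, prudent, set-driven, and $s$-bounded for $s(n)=\max(0,n-d)$.*

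*Proof.* We may assume that $M$ is total. On input $\sigma$, use the value of $M$ on the longest initial segment of $\sigma$ on which it halts within $\mathrm{lh}(\sigma)$ steps, and use an index for $N$ if there is none. Both hypotheses are preserved.

Order finite sequences by their code numbers. Call $\sigma$ *good* if it is the least sequence stable for $M$ on $W_{M(\sigma)}$. Put
$$\mathbf K=\{W_{M(\sigma)}:\sigma\text{ is good}\}.$$
By Lemma 2.1A, $\mathbf L\subseteq\mathbf K$. That a sequence is stable on $W_e$ is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition. So goodness is recursive in the halting problem. By (F4), there is a recursive $a(\sigma,t)$ that converges as $t\to\infty$, to $1$ if $\sigma$ is good and to $0$ otherwise.

Let $e_0,e_1,\ldots$ effectively list the values of $M$, each infinitely often. Every $W_{e_r}$ is infinite. So we can compute numbers $x_r\in W_{e_r}$ with $x_{r+1}>x_r+1$. Put
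$$G=N\setminus\{x_r:r\in N\}.$$
Then $G$ is recursive, infinite, and coinfinite. Every member of $\mathbf K$ has infinitely many elements outside $G$. For each $m$, let
$$G_m=\begin{cases}N&\text{if }N\in\mathbf K,\\ G\cup[0,m)&\text{if }N\notin\mathbf K,\end{cases}$$
and let $\mathbf K^*=\mathbf K\cup\{G_m:m\in N\}$. Which of the two cases holds is a single fact about $M$, and we build it into the new machine. All members of $\mathbf K^*$ are infinite.

Let $p(\sigma,r)$ be an index for the following procedure. Enumerate $W_{M(\sigma)}$ while checking that $a(\sigma,t)=1$ for $t=r,r+1,\ldots$. If a check fails, choose $m$ above everything enumerated so far, and switch to enumerating $G_m$. If no check fails, then $\sigma$ is good. In either event, $W_{p(\sigma,r)}\in\mathbf K^*$.

For a finite set $D$, let $n=\max D$ (or $0$ if $D$ is empty), and define $R(D)$ as follows. Find the least $\sigma$ from $D$, with code at most $n$, such that $M(\sigma\tau)=M(\sigma)$ for all $\tau$ from $D$ with code at most $n$. Find the least $r\le n+1$ such that $a(\sigma,t)=1$ whenever $r\le t\le n$. Put $R(D)=p(\sigma,r)$. If there is no such $\sigma$, let $R(D)$ be an index for $G_0$.

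Now let $D$ run through the ranges of the initial segments of a text for some $X\in\mathbf K$. Then $n\to\infty$. By the definition of $\mathbf K$, the least sequence $\sigma_X$ stable on $X$ is good, and $W_{M(\sigma_X)}=X$. Each earlier sequence either is not from $X$ or is eventually seen to be unstable. Hence the choice of $\sigma$ settles on $\sigma_X$. The choice of $r$ then settles on a value for which no check fails. So $R(D)$ converges to an index for $X$.

If $N\in\mathbf K$, then $\mathbf K^*=\mathbf K$, and we put $Q=R$.

If $N\notin\mathbf K$, let $m(D)$ be the least number not in $D$. Let $Q(D)$ be a fixed index for $G_{m(D)}$ if $D\subseteq G_{m(D)}$, and let $Q(D)=R(D)$ otherwise. No $X\in\mathbf K^*$ equals $N$. So on a text for $X$, the number $m(D)$ converges to $m=\min(N\setminus X)$. If $X=G_k$, then $k\le m$ and $X=G_m$, so $Q$ converges correctly. If $X\in\mathbf K$, then $X\not\subseteq G_m$. So $Q$ eventually agrees with $R$, and again converges correctly.

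In both cases, $Q$ identifies $\mathbf K^*$ and conjectures only members of $\mathbf K^*$. It is therefore total, nontrivial, prudent, and set-driven.

Finally, pad the index $Q(D)$ so that it encodes $D\cap[0,d]$. This set changes only finitely often on any text, so the properties just listed are preserved. As memory, use the characteristic string of $D$ on $(d,\max D]$, which has length $\max(0,\max D-d)$. The resulting state determines $D$, so this is indeed a memory. ∎

### 3.4 The Threshold

The lower and upper bounds meet.

**PROPOSITION 3.4A.** *For every bound $s$, the following are equivalent.*

(1) *$n-s(n)$ is bounded above.*

(2) *Every collection identified by a total, nontrivial, $s$-bounded machine is identified by a prudent $s$-bounded machine.*

(3) *Every such collection is identified by a set-driven $s$-bounded machine.*

(4) *Every such collection is included in a $\Sigma^1_1$ collection identified by an $s$-bounded machine.*

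(5) *Every collection that a total, nontrivial, $s$-bounded machine identifies on recursive texts is identified, on all texts, by an $s$-bounded machine.*

*When (1) holds, the machines obtained in (2)–(5) can be taken to be total and nontrivial. When it fails, each of (2)–(5) has a counterexample in which the given machine is 1-memory-limited.*

*Proof.* If (1) holds, then $s(n)\ge\max(0,n-d)$ for some $d$ and all $n$. Proposition 3.3A gives (2), (3), and (5). It gives (4) as well, because the languages of a prudent machine are r.e. indexable.

Suppose that (1) fails. Compute numbers $n_0,n_1,\ldots$ with $n_{j+1}>n_j+1$ and $n_j-s(n_j)\ge2j$. The set $B=N\setminus\{n_j:j\in N\}$ is recursive, infinite, and coinfinite. Moreover,
$$|B\cap[0,n_j]|=n_j-j\ge s(n_j)+j.$$
By Lemma 2.2A, every $s$-bounded machine is forgetful on $B$. The machine $M_B$ is total, nontrivial, and 0-bounded, hence $s$-bounded. It refutes (4) by Proposition 3.2A, and it refutes (2), (3), and (5) by Corollary 3.2B. ∎

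Thus even the bound $n-\log\log n$ is too small to support these normal forms. Clause (3) also offers a reason why a learner might be sensitive to the order or repetition of its inputs. For some collections, that sensitivity is what allows it to do without a nearly complete record of them.

### 3.5 Noncomputable and Random Learners

The proof of Proposition 3.2A simulates $P$. For listed stocks of grammars, no assumption of computability is needed.

**LEMMA 3.5A.** *Let $\mathbf H\supseteq\mathbf L_B$ be $\Sigma^0_3$. Let $b_0<b_1<\cdots$ be a recursive sequence such that every $E_k=B\cap[b_k,b_{k+1})$ is nonempty. Then there are a proper column $c$ with these blocks and a number $m$ such that*

(a) *$X_c\in\mathbf H$, and*

(b) *each set $\{y_0,\ldots,y_m\}$ with $y_k\in E_k$ for all $k\le m$ equals $Y_{c,i}$ for infinitely many $i$.*

*Proof.* Take $h$ as in (F3), and let $A$ be the set of $e$ such that every $W_{h(e,m)}$ is finite. Let column $c(e)$ have the given blocks and the following program. Enumerate all the sets $W_{h(e,m)}$ together. Whenever a new member of $W_{h(e,m)}$ appears, print in turn all sets $\{y_0,\ldots,y_m\}$ with $y_k\in E_k$.

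If $e\in A$, then for each $k$ there are only finitely many issued $i$ with $Y_{c(e),i}\cap E_k=\emptyset$. So the column has no cluster, and $X_{c(e)}\in\mathbf L_B$ by Lemma 3.1A. Hence the $\Sigma^0_3$ set $\{e:X_{c(e)}\in\mathbf H\}$ includes $A$. Since $A$ is not $\Sigma^0_3$, this set also contains some $e\notin A$. Take $c=c(e)$, and take $m$ with $W_{h(e,m)}$ infinite. ∎

**Noncomputable learners.**

**PROPOSITION 3.5B.** *Let $\mathbf H\supseteq\mathbf L_B$ be $\Sigma^0_3$, for instance r.e. indexable. Let $s$ be a bound such that $|B\cap[0,n]|-s(n)$ is unbounded above. Then no $s$-bounded learning function, computable or not, identifies $\mathbf H$.*

*Proof.* Suppose that $P$ does. Since $B\in\mathbf H$, some $\sigma$ is stable for $P$ on $B$. Extending $\sigma$, we may assume that its range is $B\cap[0,b_0)$ for some $b_0$. Choose $b_1,b_2,\ldots$ recursively so that
$$|E_k|\ge s(b_{k+1}-1)+1,$$
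and take $c,m$ from Lemma 3.5A.

Start with $\alpha=\beta=\sigma$, and treat the blocks $E_0,\ldots,E_m$ in turn. At block $E_k$, the sequences $\alpha F$ with $F\subseteq E_k$ all yield the conjecture $P(\sigma)$. By counting, two of them yield the same state. Extend $\alpha$ and $\beta$ by Lemma 2.2B. At the end we have $\alpha\approx\beta$ and
$$\mathrm{range}(\alpha)=B\cap[0,b_{m+1}),\qquad\mathrm{range}(\beta)=\mathrm{range}(\alpha)\setminus Y,$$
where $Y$ consists of one member of each of $E_0,\ldots,E_m$.

The languages $L_{c,i}$ with $Y_{c,i}=Y$ form an infinite increasing chain with union $X_c\setminus Y$, and $P$ identifies each of them. Following Gold (1967), we build a text $\rho$ for $X_c\setminus Y$ in rounds. In each round, append the next member of $X_c\setminus Y$. Choose a language of the chain that contains everything listed so far. Then append an initial segment of a text for it, long enough that $P$ conjectures this language on $\beta$ followed by the part of $\rho$ now built.

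So $P$ infinitely often conjectures a language other than $X_c$ on $\beta\rho$, and hence also on $\alpha\rho$. But $\alpha\rho$ is a text for $X_c\in\mathbf H$, a contradiction. ∎

**Random learners.**

**DEFINITION.** A *random learner* is a family of total learning functions $P_\omega$ with memories $\mu_\omega$, indexed by a probability space, such that $P_\omega(\sigma)$ and $\mu_\omega(\sigma)$ are measurable in $\omega$. It is *$s$-bounded* if every $\mu_\omega$ obeys the bound $s$. It *identifies $\mathbf H$ with probability $p$* if, for each $L\in\mathbf H$ and each text for $L$, the probability that $P_\omega$ identifies $L$ on that text is at least $p$.

The random choices are available throughout and are not charged to memory. We need the usual information bound for one-way communication (cf. Ablayev, 1996). For the inequalities used in its proof, see Cover and Thomas (2006).

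**LEMMA 3.5C.** *Let $E$ be finite and nonempty, and let $\psi$ be a function on the subsets of $E$ with at most $2^r$ values. Choose $y$ uniformly from $E$, and $R$ uniformly from the subsets of $E\setminus\{y\}$. Then the distributions of $(y,\psi(R\cup\{y\}))$ and $(y,\psi(R))$ have total variation distance at most $\sqrt{2r/|E|}$.*

*Proof.* Let $F$ be a uniformly random subset of $E$. Let $\Delta_y$ be the distance between the distributions of $\psi(F)$ given $y\in F$ and given $y\notin F$. The distance to be estimated is the mean of the $\Delta_y$.

Each of the two conditional distributions is at distance $\Delta_y/2$ from their average. So by Pinsker's inequality, the mutual information between $\psi(F)$ and the indicator of $y\in F$ is at least $\Delta_y^2/2$ bits. These indicators are independent, so the mutual informations sum to at most the entropy of $\psi(F)$, which is at most $r$. Thus $\sum_y\Delta_y^2\le2r$, and the Cauchy–Schwarz inequality completes the proof. ∎

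**PROPOSITION 3.5D.** *Let $\mathbf H\supseteq\mathbf L_B$ be $\Sigma^0_3$, let $s$ be a bound with $s(n)/|B\cap[0,n]|\to0$, and let $p>2/3$. Then no $s$-bounded random learner identifies $\mathbf H$ with probability $p$. For $B=B_0$, this applies whenever $s(n)=o(n)$.*

*Proof.* Suppose that $(P_\omega)$ does. Fix $\varepsilon>0$ with $3p>2+2\varepsilon$. Choose $0=b_0<b_1<\cdots$ recursively so that the blocks $E_k=B\cap[b_k,b_{k+1})$ satisfy
$$|E_k|\ge2\cdot4^k\,(s(b_{k+1})+1).$$
Independently for each $k$, and independently of $\omega$, choose $y_k$ and $R_k$ for $E_k$ as in Lemma 3.5C. Put
$$u_k=(R_k\cup\{y_k\})\,(E_k\setminus\{y_k\}),\qquad u'_k=R_k\,(E_k\setminus\{y_k\}).$$

The sequence $u_0u_1\cdots$ is always a text for $B$. So by Fubini's theorem, $P_\omega$ converges on it with probability at least $p$. Hence there is an $\ell$ with $\sum_{k\ge\ell}2^{-k}\le\varepsilon$ such that, with probability at least $p-\varepsilon$, the conjecture never changes after $\sigma=u_0\cdots u_{\ell-1}$.

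Apply Lemma 3.5A to the blocks $E_\ell,E_{\ell+1},\ldots$. We obtain a column $c$ and a number $m\ge\ell$ such that $X_c\in\mathbf H$, and such that every possible value of $Y=\{y_\ell,\ldots,y_m\}$ equals $Y_{c,i}$ for infinitely many $i$. Put
$$\alpha=\sigma u_\ell\cdots u_m,\qquad\beta=\sigma u'_\ell\cdots u'_m.$$

For $\tau$ extending $\sigma$, let $S(\tau)=\mu_\omega(\tau)$ if $P_\omega$ keeps the same conjecture at every position from $\sigma$ through $\tau$. Otherwise let $S(\tau)=\bot$. Given $\omega$ and $\sigma$, the value $S(\tau x)$ is determined by $S(\tau)$ and $x$.

We claim that the distributions of
$$(\omega,\sigma,Y,S(\alpha))\qquad\text{and}\qquad(\omega,\sigma,Y,S(\beta))\tag{4}$$
are at distance at most $\varepsilon$. To see this, pass from $\alpha$ to $\beta$ by replacing one $u_k$ with $u'_k$ at a time. For the replacement at $k$, condition on $\omega$ and on all $(y_j,R_j)$ with $j\ne k$. The $k$th segment opens with the enumeration of a set $F$, which is $R_k\cup\{y_k\}$ before the replacement and $R_k$ after it. The value of $S$ just after this enumeration is a function $\psi(F)$ with at most $2^{s(b_{k+1})+1}$ values, counting $\bot$. The final quadruple is the same function of $(y_k,\psi(F))$ before and after the replacement. By Lemma 3.5C, the replacement therefore moves its distribution by at most $2^{-k}$. Summing over $k$ proves the claim.

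Next, for each value of $Y$, build a text $\rho_Y$ for $X_c\setminus Y$ in rounds, as in the proof of Proposition 3.5B. Only finitely many values of $\beta$ go with the given $Y$. So we can make round $r$ long enough that, for each of these values, $P_\omega$ conjectures the chosen language $L_{c,i}$ at the end of the round with probability at least $p-2^{-r}$. By the reverse Fatou lemma, with probability at least $p$ this happens in infinitely many rounds. Hence, for each such $\beta$, the probability that $P_\omega$ converges to an index for $X_c$ on $\beta\rho_Y$ is at most $1-p$.

Call a quadruple $(\omega,\sigma,Y,S)$ *successful* if $S\ne\bot$, and $(P_\omega(\sigma),S)$ is a state from which $P_\omega$, reading $\rho_Y$, converges to an index for $X_c$. By the last paragraph, the second quadruple in (4) is successful with probability at most $1-p$.

On the other hand, $\alpha\rho_Y$ is always a text for $X_c$, chosen independently of $\omega$. So $P_\omega$ identifies $X_c$ on it with probability at least $p$. Also $S(\alpha)\ne\bot$ with probability at least $p-\varepsilon$. The first quadruple in (4) is therefore successful with probability at least $2p-1-\varepsilon$. By the claim,
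$$2p-1-\varepsilon\le1-p+\varepsilon,$$
contrary to the choice of $\varepsilon$. ∎

## 4. CONCLUSION

A theory of natural language may be asked to do two things. It may be asked to state which grammars are possible, and it may be asked to make the corresponding languages learnable with a child's resources. When memory is unlimited, Fulk's theorem reconciles the two demands, at the price of admitting some extra languages. Under condition (C) they can be irreconcilable. The collection $\mathbf L_{B_0}$ is learned by a machine that keeps nothing but its current grammar. Yet no machine with appreciably less than a complete record of its input can learn any listed, arithmetical, or hyperarithmetical stock that covers it. For total nontrivial machines, Proposition 3.4A shows that a conflict of this kind arises under every recursive memory bound short of $n-O(1)$.

The scope of these results should be kept in view. The collections are constructed for the purpose, and nothing here shows that the human languages resemble them. The lower bounds use texts in which a sentence may occur only finitely often, so they do not address environments that repeat every sentence forever. For noncomputable and random learners we have treated only $\Sigma^0_3$ collections, and for the latter only success probabilities above $2/3$.

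Within these limits, prestorage is a substantive hypothesis about any learner that forgets. It excludes some learnable collections, and so it cannot be assumed without loss of generality.
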